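# DUALITY THEOREMS IN MATHEMATICAL PROGRAMMING WITHOUT A SEPARATION THEOREM

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and statement of the problems

Consider real linear spaces $X$, $Z$ and $W$, the last two being in duality under a bilinear functional $((\ ,\ ))$. We are given nonempty sets $C\subset X$ and $D\subset Z$, real-valued functions $f$ on $C$ and $g$ on $D$, and an arbitrary mapping $A\colon C\to Z$. The primal and dual problems are:

(I) Find $M=\inf\{f(x)-g(Ax)\,;\ x\in C,\ Ax\in D\}$,

(II) Find $M^*=\sup\{g^*(w)-f_A^*(w)\,;\ w\in W\}$,

where $\inf\emptyset=\infty$ and

$$g^*(w)=\inf_{z\in D}\{((z,w))-g(z)\},\qquad f_A^*(w)=\sup_{x\in C}\{((Ax,w))-f(x)\}.$$

Write $R$ for the real line and put

$$E=\{(Ax-z,\ r)\,;\ x\in C,\ z\in D,\ r\geqq f(x)-g(z)\}\subset Z\times R.$$

All topological terms refer to the weak topologies $w(Z,W)$ and $w(Z\times R,W\times R)$. The subvalue of (I) is $m=\inf\{r\,;\ (0,r)\in\bar E\}$.

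M. Yamasaki [8, Theorems 3 and 4] proved that $M=M^*$ when $E$ is convex and weakly closed and one of the two values is finite. In its strongest form [8, Theorems 8 and 9], his result says that $M^*=m$ when $\bar E$ is convex and either $m<\infty$ or $M^*>-\infty$. It extends work of K. S. Kretschmer [4], R. T. Rockafellar [5], and R. Van Slyke and R. Wets [7].

His proof separates a point from $\bar E$, once for each of the two hypotheses. A vertical separating hyperplane yields no multiplier, and has to be tilted by means of a second inequality and a passage to the limit. The result is also a form of the Fenchel–Moreau theorem, whose usual proofs meet the same obstacle. H. Brezis [2, Theorem 1.11] overcomes it by perturbing the separating functional, as do P. D. Khanh, V. V. H. Khoa and T. H. Mo [3, Theorem 3.1] for conic programs. S. Simons [6, Theorem 6.1] estimates an inf-convolution with a seminorm and then applies the Hahn–Banach–Lagrange theorem.

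Here we prove the strongest form directly. The idea is that, under its hypotheses, the dual value does not change when the part of $\bar E$ on which $((u,y))>1$ is cut off, for any given $y\in W$. Finitely many cuts leave only the part lying over a small weak neighborhood of $0$, and there the multiplier $w=0$ suffices. One argument serves for both hypotheses. It uses no separation theorem, compactness or Zorn's lemma, and there is no hyperplane to tilt.

The comparison of ratios that justifies a cut is classical. It is the one-constraint case of Slater's multiplier rule, and is the device behind Helly's one-dimensional extension step (cf. [2, Theorem 1.1]) and Fourier–Motzkin elimination. The closest work in method known to us is that of A. Basu, K. Martin and C. T. Ryan [1], who use elimination in place of separation for semi-infinite linear programs and finite-dimensional convex programs. Our contribution is to show that this one step, stated as an invariance of the dual value, gives the whole theorem in paired spaces.

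## § 2. Preliminaries

Let $L=\{0\}\times R$. For a subset $S$ of $Z\times R$, define its dual value by

$$V(S)=\sup_{w\in W}\ \inf_{(u,r)\in S}\{r-((u,w))\}.$$

Since $x$ and $z$ vary independently in the definition of $E$,

$$\inf_{(u,r)\in E}\{r-((u,w))\}=g^*(w)-f_A^*(w).$$

By continuity, the infimum over $\bar E$ is the same. Restricting it to $\bar E\cap L$, and noting that $M=\inf\{r\,;\ (0,r)\in E\}$, we obtain

$$M^*=V(\bar E)\leqq m\leqq M. \tag{1}$$

By the definition of the weak topology, each neighborhood of $0$ in $Z$ contains a set

$$U=\{u\in Z\,;\ ((u,y_i))\leqq1\ \text{ for } i=1,\dots,n\},\qquad y_1,\dots,y_n\in W. \tag{2}$$

Indeed, a condition $|((u,w))|<\varepsilon$ follows from the two conditions $((u,\pm2w/\varepsilon))\leqq1$.

## § 3. Duality theorem

The invariance under cuts is expressed by

**Lemma.** *Let $S\subset Z\times R$ be convex, and assume that $S$ meets $L$ or that $V(S)$ is finite. If $U$ is of the form* (2) *and $S'=S\cap(U\times R)$, then $V(S')=V(S)$.*

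**Proof.** It is enough to treat a single inequality $((u,y))\leqq1$. For then $S'$ is convex and has the same dual value and the same intersection with $L$ as $S$, so the step can be repeated.

Clearly $V(S)\leqq V(S')$. Given a real number $a<V(S')$, put

$$h(u,r)=1-((u,y)),\qquad k(u,r)=r-((u,w))-a,$$

with $w$ chosen so that $k\geqq0$ on $S'=\{p\in S\,;\ h(p)\geqq0\}$.

The function $h$ is positive somewhere on $S$. Otherwise $S$ would miss $L$, and translating the multipliers by $-y$ would give $V(S)\geqq V(S)+1$, so that $V(S)$ would not be finite. Hence

$$\lambda=\inf\{k(p)/h(p)\,;\ p\in S,\ h(p)>0\}$$

is a non-negative real number.

We claim that $k(q)\geqq\lambda h(q)$ for all $q\in S$. This is immediate if $h(q)\geqq0$. If $h(q)<0$, take any $p\in S$ with $h(p)>0$. The affine function $h$ vanishes at the convex combination

$$\frac{h(p)\,q-h(q)\,p}{h(p)-h(q)}\in S,$$

so $k\geqq0$ there. This reads $k(q)/h(q)\leqq k(p)/h(p)$. Taking the infimum over $p$ and multiplying by $h(q)<0$ proves the claim.

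Written out, the claim is

$$r-((u,w-\lambda y))\geqq a+\lambda\qquad\text{for all }(u,r)\in S.$$

Thus $V(S)\geqq a$, and the lemma follows.

From this we obtain

**Theorem** (Yamasaki). *If the weak closure $\bar E$ is convex, and either $m<\infty$ or $M^*>-\infty$, then $M^*=m$.*

**Proof.** If not, by (1) there is a real number $a$ with $M^*<a<m$. By hypothesis, $\bar E$ then meets $L$ or has finite dual value, so the Lemma applies to it.

Since $(0,a)\notin\bar E$, there is a set $U$ of the form (2) such that $U\times\{a\}$ misses $\bar E$. The set $\bar E$, like $E$, is stable under increasing $r$. Therefore $r>a$ on $\bar E\cap(U\times R)$, and the multiplier $w=0$ gives

$$M^*=V(\bar E)=V\bigl(\bar E\cap(U\times R)\bigr)\geqq a,$$

a contradiction.

## § 4. Closedness and normality conditions

When $E=\bar E$ we have $m=M$. Hence Theorems 3 and 4 of [8] are contained in

**Corollary 1.** *If $E$ is convex and weakly closed, and either $M<\infty$ or $M^*>-\infty$, then $M=M^*$.*

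Following [5], [7] and [8], call problem (I) normal when $\bar E\cap L$ is the closure of $E\cap L$. A set of real numbers has the same infimum as its closure, so normality also gives $m=M$. This yields Corollary 1 of [8, § 5]:

**Corollary 2.** *For a normal problem* (I) *with $\bar E$ convex, each of the conditions $M<\infty$ and $M^*>-\infty$ implies $M=M^*$.*

**Remark 1.** The hypothesis on the values cannot be omitted. Take $X=Z=W=C=R$, $D=\{0\}$, $Ax=1$, $f(x)=x$ and $g(0)=0$. Then $E=\{1\}\times R$ is closed and convex, while $M=m=\infty$ and $M^*=-\infty$.

**Remark 2.** The proof depends on closures being taken in the weak topology, exactly as they are in [8]. If a convex set $E$ is only known to be closed in a stronger compatible topology, its weak closedness is obtained in the usual way from the Hahn–Banach theorem. That implication is not part of the statements proved here.

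**Remark 3.** The proofs in [2], [3], [6] and [8] have two layers: a theorem of Hahn–Banach type, and an argument that produces a multiplier from it. The second layer alone can be made about as short as § 3. The saving is that § 3 replaces both layers.

In fact, the separation theorem quoted in [8, Proposition 1] is a by-product. Let $K\subset Z$ be convex and weakly closed with $0\notin K$, and put $S=K\times\{0\}$. Then $V(S)\geqq0$. Some set $U$ of the form (2) misses $K$, and $V(\emptyset)=\infty$, so the Lemma shows that $V(S)$ cannot be finite. Hence $V(S)=\infty$, and some $w\in W$ satisfies $((u,w))\leqq-1$ for all $u\in K$.
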